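# SQS with Frozen Weights: Optimal Bayesian Compression from Any Nondegenerate Pre-trained Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQS method of Wang, Jiang, Lin and Song compresses a pre-trained network by fitting pruning probabilities and Gaussian-mixture codebooks through variational learning. Its convergence theorem loses a factor larger than $\log^2 n$ and competes only with networks that are already quantized. Its proof also replaces the pre-trained weights by those of the oracle. We remove the logarithmic factor and prove an oracle inequality in which the pre-trained weights stay frozen. With two mixture components per layer, the variational posterior competes with full-precision ReLU networks. The bound holds simultaneously for all pre-trained weights that satisfy a nondegeneracy condition on two layers, for which distinct entries suffice. It yields the exact adaptive minimax rate for Hölder and compositional functions, and it controls the size of the compressed model. On Hölder balls, even weights chosen with knowledge of the truth cannot improve this rate.

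## 1 Introduction

Pruning and low-bit quantization reduce the cost of storing and running deep neural networks (DNNs). Wang et al. (2025) combine them in a Bayesian procedure called SQS. It takes fixed pre-trained weights $w$ and learns a retention probability for each weight, together with small codebooks. The quantization level of a retained weight is determined, up to sampling, by its pre-trained value.

Their main theorem states that, with high probability, the variational posterior $\hat q$ satisfies
$$\int d^2(P_\theta,P_0)\,d\hat q\lesssim r_n^*\log^{2+\epsilon}n+r_n^*+\xi_n^*\qquad(\epsilon>0).\tag{1}$$
Here $d$ is the Hellinger distance, $r_n^*$ is the complexity of the best sparse $K$-valued network $\theta^*$, and $\xi_n^*$ is its squared sup-norm error.

However, the proof of (1) evaluates the mixture responsibilities at $\theta^*$ in place of $w$. It therefore covers a larger family, in which every weight can choose its level freely. With $w$ frozen, the oracle need not be available, and the key lemma of that proof can fail (Proposition 1 below). In addition, (1) concerns draws with continuous Gaussian noise, whereas the deployed network is exactly quantized.

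We address these problems with two observations. First, a network can simulate a full-precision network even if each layer, apart from two, contains only one nonzero value. The pre-trained weights of such layers are irrelevant. Second, shared codebooks make the SQS objective behave like a tempered one, so no covering of the network class is needed.

The contributions are as follows.

- In the setting of (1), we remove the leading term $r_n^*\log^{2+\epsilon}n$ and obtain an exponential tail (Theorem 1(a)).
- For frozen weights and $K\ge2$, we prove an oracle inequality against full-precision networks, uniformly over all nondegenerate $w$ (Theorem 1(b)). Under a variance cap it covers the exactly quantized network (Theorem 1(c)).
- We deduce the exact adaptive minimax rate, with a matching lower bound that allows $w$ to depend on the truth (Corollary 1). We also give an oracle inequality for arbitrary architectures and likelihoods (Theorem 2).

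## 2 Preliminaries

**Low-bit quantization.** Let $w\in\mathbb R^T$ be the pre-trained parameters. The coordinates are divided into $G$ fixed groups. Each group has a codebook $(\mu_k,\sigma_k,\omega_k)_{k\le K}$, where $\omega$ is a probability vector. Following Dong et al. (2022), SQS uses the responsibilities
$$\phi_k(w_i)\propto\exp\{\varphi_k(w_i)/\tau\},\qquad \varphi_k(w_i)\propto\exp\{\omega_k\mathcal N(w_i\mid\mu_k,\sigma_k^2)\}.$$
Both are normalized over $k$ and use the codebook of the group containing $i$. As $\tau\to0$, they concentrate on the maximizers of $\omega_k\mathcal N(w_i\mid\mu_k,\sigma_k^2)$.

Quantization is *global* if $G=1$, and *layer-wise* if the weights and biases of each layer form one group. Wang et al. use a global codebook in their theorem and layer-wise codebooks, further split into windows, in their experiments.

**Variational learning.** We observe $n\ge2$ independent pairs
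$$Y_i=f_0(X_i)+\varepsilon_i,\qquad X_i\sim P_X,\qquad \varepsilon_i\sim\mathcal N(0,\sigma_\varepsilon^2).$$
The noise is independent of $X_i$, and $\sigma_\varepsilon$ is known. The law $P_X$ on $[0,1]^p$ is arbitrary, and $\|f_0\|_\infty\le F$. As in Wang et al., the network has $L$ hidden layers of width $N\ge2$:
$$h_0=x,\qquad h_l=(W_lh_{l-1}-b_l)_+,\qquad f_\theta(x)=W_{L+1}h_L+b_{L+1}.\tag{2}$$
The prior on its $T$ parameters is $\pi=\bigotimes_i\{\lambda\mathcal N(0,\sigma_0^2)+(1-\lambda)\delta_0\}$.

Write $d^2(P_\theta,P_0)=1-\int\sqrt{p_\theta p_0}$ and $l_n(\theta)=\sum_i\log(p_0/p_\theta)(X_i,Y_i)$. Up to a term that does not depend on $q$, the negative evidence lower bound is
$$\Omega(q)=\int l_n\,dq+\operatorname{pen}(q),\qquad \operatorname{pen}(q)=\mathrm{KL}(q\|\pi)+T\log(1-\lambda).$$

## 3 Methodology

### 3.1 Variational learning with frozen weights

**Training procedure.** Fix $0<\bar\sigma\le1\le B$. The *frozen family* $\mathcal F(w)$ consists of the laws
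$$q=\bigotimes_{i=1}^T\Big\{\tilde\lambda_i\sum_{k=1}^K\phi_k(w_i)\mathcal N(\mu_k,\sigma_k^2)+(1-\tilde\lambda_i)\delta_0\Big\},$$
with $\tilde\lambda_i\in[0,1]$, $|\mu_k|\le B$, $0<\sigma_k\le\bar\sigma$ and $\tau>0$. As in the proof of (1), the temperature $\tau$ may be arbitrarily small. The *free family* is $\mathcal F_{\rm free}=\bigcup_w\mathcal F(w)$.

Given a family $\mathcal F$ and a tolerance $\Delta\ge0$, we let $\hat q\in\mathcal F$ be any law with $\Omega(\hat q)\le\inf_{\mathcal F}\Omega+\Delta$.

**Inference procedure.** A draw from $q$ can be written as
$$\theta_i=\mathbf 1\{z_i\ne0\}(\mu_{z_i}+\sigma_{z_i}\zeta_i),\tag{3}$$
with independent labels $z_i\in\{0,\dots,K\}$ and standard normal $\zeta_i$. The *deployed law* $q^\circ$ is obtained by setting $\zeta=0$. Its draws are exactly quantized.

We measure accuracy and model size together:
$$\mathcal R(q)=\int d^2(P_\theta,P_0)\,dq+\frac{\log(KT)}n\int\|\theta\|_0\,dq.$$
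The factor $\log(KT)$ is the cost of storing the position and label of one retained weight. If $f_\theta$ is clipped to $[-F,F]$, its squared $L^2(P_X)$ error is at most a constant times $d^2(P_\theta,P_0)$. By convexity, bounds on $\mathcal R$ also control Bayesian averages of clipped draws.

### 3.2 Theoretical Justification

**Condition 1.** For some $\delta>0$,
$$\Lambda:=\log\frac{1-\lambda}{\lambda}+\Big(\log\frac{\sigma_0}{2K\bar\sigma}\Big)_+\ge(1+\delta)\log(KT).$$

This holds if $\lambda$ is small enough. It also holds for any fixed $\lambda$ if $\bar\sigma$ is small enough.

**Condition 2.** The third weight matrix of $w$ has $p+2$ rows that each contain at least $p+4$ distinct values, and the output weights of $w$ are not all equal.

Condition 2 holds whenever $w$ has distinct entries, $L\ge3$ and $N\ge p+4$. It does not restrict signs or magnitudes.

Below, $1\le t\le n$, and $C$ depends only on $(\delta,B,F,\sigma_0,\sigma_\varepsilon)$ unless stated otherwise. Define
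$$\xi(g)=\|g-f_0\|_{L^2(P_X)}^2+\frac tn\|g-f_0\|_\infty^2\le2\|g-f_0\|_\infty^2,$$
$$V=(p+1)(2B(N+1))^{L+1},\qquad \eta=\frac1{(L+1)nV^2},\qquad D_n=\log\frac1\eta\asymp(L+1)\log N+\log(np).$$

For $a\in[0,\infty)^T$, let $\operatorname{Path}(a)$ be the sum, over all paths from an input or a bias to the output, of the product of the $a_i$ along the path. For $0<u\le1$, put
$$S_u(\theta)=\max\{1,\operatorname{Path}(a)\},\qquad a_i=\max(|\theta_i|,u)\,\mathbf 1\{\theta_i\ne0\}.$$

We call $\theta^*$ *reachable* in $\mathcal F(w)$ if the following holds for every $\sigma\in(0,\bar\sigma]$. There are admissible codebooks with all standard deviations equal to $\sigma$ such that, whenever $\theta_i^*\neq0$, every maximizer $k$ of $\omega_k\mathcal N(w_i\mid\mu_k,\sigma^2)$ has $\mu_k=\theta_i^*$.

The argument has three steps. Lemma 1 bounds the objective at a reachable network, Lemma 2 converts this into a risk bound, and Lemma 3 constructs reachable networks.

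**Lemma 1.** *Fix $\theta^*$ and $0<u\le1$. With probability at least $1-2e^{-t}$,*
$$\inf_{\mathcal F(w)}\Omega\le C\Big\{n\xi(f_{\theta^*})+\|\theta^*\|_0\log\frac{nLS_u(\theta^*)}{u\lambda\bar\sigma}+t\Big\}$$
*for every $w$ such that some permutation of neurons within the hidden layers makes $\theta^*$ reachable in $\mathcal F(w)$.*

**Lemma 2.** *Assume Condition 1 and let $\kappa=\delta/(2+2\delta)$. With probability at least $1-2e^{-t}$, every $q\in\mathcal F_{\rm free}$ satisfies*
$$2\kappa n\int d^2(P_\theta,P_0)\,dq+\kappa\operatorname{pen}(q)\le(1-\kappa)\Omega(q)+C(GKD_n+t).$$

A *competitor* is a ReLU network $g$ with $\ell\ge1$ hidden layers and $m$ input and hidden neurons in total. It has at most $s$ nonzero parameters, which are arbitrary reals in $[-A,A]$. We take $A\ge1$ and $s\ge m+p^2$, and set
$$\Gamma=\ell\log(Am)+\log n,\qquad J=\Big\lceil\frac{\Gamma}{\log(2s/m)}\Big\rceil.$$

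**Lemma 3.** *There is an absolute constant $C_0$ with the following property. If*
$$L\ge C_0\ell J,\qquad N\ge C_0\sqrt{sm},\tag{4}$$
*then there are $\rho\in[e^{-C_0\Gamma},1]$ and $\theta^*\in\{0,\pm1,\rho\}^T$ such that*
$$\|f_{\theta^*}-g\|_\infty\le1/n,\qquad\|\theta^*\|_0\le C_0(Js+L),\qquad\log S_\rho(\theta^*)\le C_0\Gamma.$$
*For $K\ge2$ and every $w$ satisfying Condition 2, some permutation of neurons makes $\theta^*$ reachable in the layer-wise family $\mathcal F(w)$.*

The lemmas are proved in Appendices B.1–B.3. Let $H(T,s,K)$ be the set of vectors in $[-B,B]^T$ with at most $s$ nonzero entries and at most $K$ distinct nonzero values. Put
$$r_n(s)=\frac sn\Big\{(L+1)\log N+\log\big(p\sqrt{n/s}\big)\Big\}.$$

**Theorem 1.** *Assume Condition 1.*

*(a) (Free weights.) Use $\mathcal F_{\rm free}$ with a global codebook, and suppose $\log(1/(\lambda\bar\sigma))\le C_1D_n$. For each $1\le s\le\min(n,T)$, with probability at least $1-4e^{-t}$,*
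$$\mathcal R(\hat q)\le C\Big\{r_n(s)+\inf_{\theta\in H(T,s,K)}\xi(f_\theta)+\frac{t+\Delta}n\Big\},$$
*where $C$ also depends on $K$ and $C_1$.*

*(b) (Frozen weights.) Use layer-wise codebooks with $K\ge2$, and let $g$ be a competitor satisfying (4). With probability at least $1-4e^{-t}$, simultaneously for all $w$ satisfying Condition 2, the variational posterior in $\mathcal F(w)$ obeys*
$$\mathcal R(\hat q)\le C\Big\{\xi(g)+\frac{Js+L}n\Big(\Gamma+\log\frac L{\lambda\bar\sigma}\Big)+\frac{KLD_n+t+\Delta}n\Big\}.$$

*(c) (Deployed network.) If $\bar\sigma\le\eta$, both bounds also hold for $\mathcal R(\hat q^\circ)$.*

*Sketch of Proof.* Insert Lemma 1 into Lemma 2. For (a), take the best element of $H(T,s,K)$. For (b), take the network of Lemma 3. Part (c) follows by coupling $\hat q$ and $\hat q^\circ$ through (3). Appendix B gives the full proof. ∎

**Remark.** Wang et al. take $-\log\lambda=\log T+\delta'\{(L+1)\log N+\log(p\sqrt n)\}$, with $\bar\sigma^{-2}$ logarithmic in $nT$. For fixed $K$ and large $n$, these choices satisfy the hypotheses of (a). Taking their oracle sparsity $s^*$, $t=\log n$ and $\Delta\le1$ gives $\mathcal R(\hat q)\le C(r_n^*+\xi_n^*)$ with probability at least $1-4/n$. This is (1) without its leading term.

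In (b), $w$ may be adversarial or trained on the same data. The analogue of $r_n(s)$ for the competitor is $s\Gamma/n$, so the main price of freezing and one-bit quantization is the factor $J$. For competitors of logarithmic depth with $Am\le n^{O(1)}$, we have $J=O(\log^2n)$, which is below the loss in (1). If their depth is bounded and $s/m\ge n^c$ for some $c>0$, then $J=O(1)$.

We next consider the compositional classes of Schmidt-Hieber (2020), with all dimensions fixed. Let $f_0=g_I\circ\dots\circ g_0$, where $g_0,\dots,g_{I-1}$ map unit cubes to unit cubes. Each coordinate of $g_i$ depends on $p_i$ variables and has $\beta_i$-Hölder norm at most $F$. Set
$$\beta_i^*=\beta_i\prod_{j>i}\min(\beta_j,1),\qquad\psi_n=\max_i n^{-2\beta_i^*/(2\beta_i^*+p_i)}.$$
Under uniform design, $\psi_n$ is the minimax rate for Hölder balls (Stone, 1982). It is also a minimax lower bound for compositions in which no $p_i$ exceeds an earlier input dimension (Schmidt-Hieber, 2020).

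**Corollary 1.** *Use layer-wise codebooks with $K=2$, $N=n$ and $\Delta\le n\psi_n$. Constants may now depend on the class, and $n$ is sufficiently large.*

*(i) Let $L=\lceil\log n\rceil$, $\lambda=(2T)^{-2}$ and $\bar\sigma=1$. For each $f_0$ in the class, with probability at least $1-4e^{-n\psi_n}$,*
$$\mathcal R(\hat q)\le C\psi_n\quad\text{for all $w$ satisfying Condition 2.}$$

*(ii) Let $L$ be a sufficiently large constant, let $\lambda\in(0,1)$ be any constant, and let $\bar\sigma=\eta$. Then the same statement holds for $\hat q^\circ$, with $C$ depending also on $L$ and $\lambda$.*

*(iii) In setting (i), let $P_X$ be uniform and let the class be the $\beta$-Hölder ball on $[0,1]^p$. For each such $n$ there is an $f_0$ in the ball for which, with the same probability,*
$$\int d^2(P_\theta,P_0)\,d\hat q\ge c\psi_n\quad\text{for all $w$ satisfying Condition 2.}$$

The choices in (i) use neither the smoothness nor the compositional structure. The posterior retains $O(n\psi_n/\log n)$ weights on average, so the mask and labels take $O(n\psi_n)$ bits. For a Hölder ball, this is the order of the metric entropy at the accuracy attained. Part (iii) does not follow from a minimax lower bound, since $w$ may depend on $f_0$.

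Some hypothesis on $w$ is needed to bound the objective.

**Proposition 1.** *Use global or layer-wise codebooks. Suppose that $K=1$, or that all pre-trained parameters of the output layer are equal. If the positive and negative parts of $f_0$ both have $L^2(P_X)$ norm greater than $\sigma_\varepsilon$, then for some $c>0$, with probability tending to one,*
$$\inf_{q\in\mathcal F(w)}\Big\{\mathrm{KL}(q\|\pi)+\int l_n\,dq\Big\}\ge cn.$$

Thus Lemma 1 of Wang et al., which bounds this infimum by $Cn(r_n^*+\xi_n^*)$, cannot hold for every frozen $w$.

Finally, the mechanism behind Lemma 2 extends to other models, including transformers and classifiers.

**Theorem 2.** *Let the data be i.i.d. from $p_0$, and let $\{p_\theta:\theta\in\mathbb R^T\}$ be any jointly measurable family of densities. Let $\mathcal F\subseteq\mathcal F_{\rm free}$ be a nonrandom family in which all $\sigma_k\ge\underline\sigma>0$. Under Condition 1, any measurable choice of $\hat q$ satisfies*
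$$\mathbb E\,\mathcal R(\hat q)\le C_\delta\Big[\inf_{q\in\mathcal F}\Big\{\int\mathrm{KL}(P_0\|P_\theta)\,dq+\frac{\mathrm{KL}(q\|\pi)}n\Big\}+\frac{GK\log(2BT/\underline\sigma)+\Delta}n\Big].$$

These three results are proved in Appendix C.

## 4 Related Work

**Bayesian sparse networks.** Polson and Ročková (2018) proved contraction for spike-and-slab DNN posteriors. Chérief-Abdellatif (2020) and Bai et al. (2020) treated variational approximations. The proof of (1) builds on both, and our Lemma 1 uses their Gaussian comparison measure, with the path norm of Neyshabur et al. (2015) as the measure of sensitivity. Later adaptive results include Ohn and Lin (2024), Castillo and Egels (2025), and Nguyen et al. (2026). These three papers fit real-valued weights, and their rates contain logarithmic factors.

**Tempering.** Tempered variational posteriors contract under a prior-mass condition alone (Alquier and Ridgway, 2020; Yang et al., 2020). The general untempered theory also requires tests (Zhang and Gao, 2020). Replacing tests by slack in a code length is an idea of Barron and Cover (1991), developed by Zhang (2006). Lemma 2 shows that shared codebooks provide this slack in SQS.

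**Low-bit approximation.** Beknazaryan (2022) obtained the Hölder rate up to $\log^2n$ with freely assigned weights in $\{0,\pm\frac12,\pm1,2\}$. For full-precision least squares, Ou and Bölcskei (2024) removed the logarithms for univariate Lipschitz functions, and Nagler (2026) did so for all Hölder classes. Corollary 1 uses Nagler's approximation theorem. Its contribution is that the frozen SQS family attains the rate.

**Pruning fixed networks.** Strong lottery ticket theorems find a target inside a *random* network (Malach et al., 2020). There are binary and quantized versions (Diffenderfer and Kailkhura, 2021; Sreenivasan et al., 2022; Kumar and Natale, 2026). Lemma 3 uses no randomness, but it relies on SQS being able to choose the codebook values.

Its proof adapts three devices from circuit theory: double-line logic (von Neumann, 1956), recovering complements from a total sum (Berkowitz, 1982), and representing integer matrices by path counts (Pippenger, 1979).

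## 5 Conclusion

SQS satisfies an oracle inequality without the logarithmic loss in (1). With layer-wise codebooks it remains rate-optimal when nondegenerate pre-trained weights are frozen, even at one bit per retained weight.

### Limitations

The results concern near-minimizers of the exact objective, with a free temperature and sampled masks. They do not cover the plug-in training objective or quantile pruning, and they give no efficient algorithm. Theorem 1(b) needs the extra depth and width in (4). Lemma 3 uses the bias sign convention in (2); with the opposite convention, the biases need their own codebooks.

## A Two Auxiliary Bounds

### A.1 Perturbation of the parameters

Inequalities between vectors are coordinatewise.

**Lemma 4.** *If $|\theta|\le a$ and $|\theta'-\theta|\le a'$, then*
$$\|f_\theta\|_\infty\le\operatorname{Path}(a),\qquad\|f_{\theta'}-f_\theta\|_\infty\le\operatorname{Path}(a+a')-\operatorname{Path}(a).$$

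*Proof.* Let $A_l$ and $\alpha_l$ be the weight and bias parts of $a$. Set $U_0(a)=\mathbf 1$ and $U_l(a)=A_lU_{l-1}(a)+\alpha_l$, so that $U_{L+1}(a)=\operatorname{Path}(a)$. Induction gives $|h_l|\le U_l(a)$. A second induction gives
$$|h_l'-h_l|\le(A_l+A_l')|h_{l-1}'-h_{l-1}|+A_l'|h_{l-1}|+\alpha_l'\le U_l(a+a')-U_l(a).$$
The same steps apply to the output layer. ∎

We will also use that $\operatorname{Path}$ is a sum of at most $(p+1)(N+1)^L$ monomials, each a product of at most $L+1$ distinct coordinates. Moreover, $(1+y)^{L+1}-1\le2(L+1)y$ for $0\le y\le1/(L+1)$.

### A.2 A lower bound on the penalty

Let $q_z$ be the law of the labels in (3), and let $\bar s=\sum_i\tilde\lambda_i=\int\|\theta\|_0\,dq$. Define a probability measure on label vectors by
$$\nu(z)=(KT)^{-\|z\|_0}(1+1/T)^{-T}.$$

**Lemma 5.** *Under Condition 1, every $q\in\mathcal F_{\rm free}$ satisfies*
$$\mathrm{KL}(q_z\|\nu)\le(1-2\kappa)\operatorname{pen}(q)+1,\qquad\operatorname{pen}(q)\ge\delta\bar s\log(KT)-1.$$

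*Proof.* Write $\mathcal N_k=\mathcal N(\mu_k,\sigma_k^2)$ and $\mathcal N_0=\mathcal N(0,\sigma_0^2)$. For a slab $\mathcal M=\sum_k\phi_k\mathcal N_k$,
$$\mathrm{KL}(\mathcal M\|\mathcal N_0)=\sum_k\phi_k\{\mathrm{KL}(\mathcal N_k\|\mathcal N_0)-\mathrm{KL}(\mathcal N_k\|\mathcal M)\}\ge\log\frac{\sigma_0}{\bar\sigma}-\frac12-\log K,$$
because $\mathrm{KL}(\mathcal N_k\|\mathcal M)\le\log(1/\phi_k)$. The left side is also nonnegative.

Let $\mathrm{Ent}\ge0$ be the entropy of the pruning mask, and let $\mathcal M_i$ be the slab of coordinate $i$. Spike and slab are mutually singular, so
$$\operatorname{pen}(q)=\bar s\log\frac{1-\lambda}\lambda-\mathrm{Ent}+\sum_i\tilde\lambda_i\mathrm{KL}(\mathcal M_i\|\mathcal N_0)\ge\Lambda\bar s-\mathrm{Ent}.$$
The mask is a function of the labels, so
$$0\le\mathrm{KL}(q_z\|\nu)\le\bar s\log(KT)+1-\mathrm{Ent}.$$
By Condition 1, the right side is at most $(\Lambda\bar s-\mathrm{Ent})/(1+\delta)+1$. Since $1/(1+\delta)=1-2\kappa$, this proves the first claim. The same display gives $\mathrm{Ent}\le\bar s\log(KT)+1$, which proves the second. ∎

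## B Proof of Theorem 1

Suppose $\inf_{\mathcal F}\Omega\le U$ with $U\ge0$. On the event of Lemma 2, Lemma 5 gives
$$n\mathcal R(\hat q)+\operatorname{pen}(\hat q)\le C(U+\Delta+GKD_n+t).\tag{5}$$

(a) Let $\theta^*$ minimize $\xi(f_\theta)$ over the compact set $H(T,s,K)$. It is reachable with $w=\theta^*$: take equal $\omega_k$, and let the means list its nonzero values, with repetitions if needed.

Apply Lemma 1 with $u=1$. Since $S_1(\theta^*)\le V$, we may take $U=C\{n\xi(f_{\theta^*})+sD_n+t\}$ in (5). Finally, $\log n\le\log(n/s)+\log T$ and $T\le(p+1)(N+1)^{L+1}$. Hence $sD_n\le Cnr_n(s)$.

(b) Apply Lemma 1 to the network of Lemma 3 with $u=\rho$. We have $\xi(f_{\theta^*})\le2\xi(g)+4/n^2$ and $\log(nS_\rho(\theta^*)/\rho)\le C\Gamma$. Now use (5) with $G=L+1$. The events in Lemmas 1 and 2 do not depend on $w$.

(c) Couple $\theta\sim\hat q$ with its noise-free version $\theta^\circ$ through (3). Then $|\theta_i-\theta_i^\circ|\le\eta|\zeta_i|$, and $\|\theta^\circ\|_0\le\|\theta\|_0$ almost surely. The estimate (8) below applies to this pair and gives $\mathcal R(\hat q^\circ)\le\mathcal R(\hat q)+C/n$. ∎

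### B.1 Proof of Lemma 1

Put
$$\sigma=\min\Big\{\bar\sigma,\frac{u}{(L+1)\sqrt n\,S_u(\theta^*)}\Big\}.$$
Let $q^*$ add independent $\mathcal N(0,\sigma^2)$ noise to the nonzero coordinates of $\theta^*$. Permuting neurons does not change the law of $f_\theta$ under $q^*$, so it does not change $\int l_n\,dq^*$.

Use the codebooks given by reachability, set $\tilde\lambda_i=\mathbf 1\{\theta_i^*\ne0\}$, and call the resulting law $q_\tau\in\mathcal F(w)$. It is a finite mixture whose components do not depend on $\tau$, and the total weight of those equal to $q^*$ tends to one as $\tau\to0$. Hence $\int l_n\,dq_\tau\to\int l_n\,dq^*$. Bounding $\operatorname{pen}(q_\tau)$ by convexity of KL gives
$$\inf_{\mathcal F(w)}\Omega\le\int l_n\,dq^*+\|\theta^*\|_0\Big(\log\frac{\sigma_0}{\lambda\sigma}+\frac{B^2}{\sigma_0^2}\Big).\tag{6}$$

Let $a$ be the vector defining $S_u(\theta^*)$. Apply Lemma 4 with $a_i'=(\sigma/u)a_i|\zeta_i|$. Expanding each monomial and using Minkowski's inequality gives
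$$\Big(\int\|f_\theta-f_{\theta^*}\|_\infty^2\,dq^*\Big)^{1/2}\le\operatorname{Path}(a)\{(1+\sigma/u)^{L+1}-1\}\le\frac2{\sqrt n}.$$

Set $e(x)=\int(f_\theta-f_0)(x)\,dq^*$ and $v(x)=\int(f_\theta-f_0)^2(x)\,dq^*$. Then $e^2\le v\le2(f_{\theta^*}-f_0)^2+8/n$, and
$$\int l_n\,dq^*=\frac1{2\sigma_\varepsilon^2}\sum_iv(X_i)-\frac1{\sigma_\varepsilon^2}\sum_i\varepsilon_ie(X_i).$$
By the Gaussian moment generating function and Markov's inequality, the last term, with its sign, is at most $\sum_ie(X_i)^2/(2\sigma_\varepsilon^2)+t$ with probability at least $1-e^{-t}$.

Similarly, since $\exp(y)\le1+2y$ on $[0,1]$, with probability at least $1-e^{-t}$,
$$\sum_i(f_{\theta^*}-f_0)^2(X_i)\le2n\|f_{\theta^*}-f_0\|_{L^2(P_X)}^2+t\|f_{\theta^*}-f_0\|_\infty^2.$$
On these two events, $\int l_n\,dq^*\le C\{n\xi(f_{\theta^*})+t\}$. Substituting in (6) completes the proof. ∎

### B.2 Proof of Lemma 2

**Step 1: An auxiliary prior.** Let $\mathcal C$ be the set of choices of all $GK$ means and standard deviations from $\eta\mathbb Z\cap[-B,B]$ and $\eta\mathbb Z\cap[0,1]$, respectively. Then $\log|\mathcal C|\le3GKD_n$.

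Let $\pi'$ be the law of (3) when these values are uniform on $\mathcal C$ and, independently, $z\sim\nu$. Hölder's inequality gives
$$\int p_\theta^{1-\kappa}p_0^\kappa=\int(\sqrt{p_\theta p_0})^{2\kappa}p_\theta^{1-2\kappa}\le\exp\{-2\kappa d^2(P_\theta,P_0)\}.$$
Therefore
$$\mathcal Z=\int\exp\{2\kappa nd^2(P_\theta,P_0)-(1-\kappa)l_n(\theta)\}\,d\pi'$$
has expectation at most one. By the Donsker–Varadhan inequality, every $q'$ with finite divergence from $\pi'$ satisfies
$$2\kappa n\int d^2\,dq'\le(1-\kappa)\int l_n\,dq'+\mathrm{KL}(q'\|\pi')+\log\mathcal Z.\tag{7}$$

We work on the event where $\log\mathcal Z\le t$ and $\sum_i|\varepsilon_i|\le\sigma_\varepsilon(2n+t)$. Since $\mathbb Ee^{|\zeta_1|}<e^2$, it has probability at least $1-2e^{-t}$. On this event, $n^{-1}\sum_i|Y_i|\le C$.

**Step 2: Rounding the codebooks.** Given $q$, round its means and standard deviations toward zero to the grid, keeping the label law $q_z$ unchanged. Call the resulting law $q'$. Data processing and Lemma 5 give
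$$\mathrm{KL}(q'\|\pi')\le\log|\mathcal C|+\mathrm{KL}(q_z\|\nu)\le3GKD_n+(1-2\kappa)\operatorname{pen}(q)+1.$$

**Step 3: The rounding error.** Couple $\theta\sim q$ and $\theta'\sim q'$ through the same $(z,\zeta)$. With $a_i=B(1+|\zeta_i|)$, we have $|\theta|,|\theta'|\le a$ and $|\theta-\theta'|\le\eta a$.

Let $Z=\operatorname{Path}(a)$. Minkowski's inequality gives $\mathbb EZ^2\le V^2$. By Lemma 4, both networks are bounded by $Z$, and $\|f_\theta-f_{\theta'}\|_\infty\le2(L+1)\eta Z$.

The quantity $d^2(P_\theta,P_0)=\int[1-\exp\{-(f_\theta-f_0)^2/(8\sigma_\varepsilon^2)\}]\,dP_X$ is Lipschitz in $f_\theta$ for the sup norm. Taking expectations over the coupling,
$$n\,\mathbb E|d^2(P_\theta,P_0)-d^2(P_{\theta'},P_0)|\le Cn(L+1)\eta V\le C.\tag{8}$$
Likewise,
$$\mathbb E|l_n(\theta)-l_n(\theta')|\le\frac{2(L+1)\eta}{\sigma_\varepsilon^2}\Big(V\sum_i|Y_i|+nV^2\Big)\le C.$$
Substituting these bounds in (7) gives
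$$2\kappa n\int d^2\,dq\le(1-\kappa)\int l_n\,dq+(1-2\kappa)\operatorname{pen}(q)+C(GKD_n+t).$$
Adding $\kappa\operatorname{pen}(q)$ to both sides proves the lemma. ∎

### B.3 Proof of Lemma 3

All constants in this proof are absolute. Say that a layer *has value $c$* if all its nonzero weights and biases equal $c$. By (2), a neuron in a layer of value $1$ computes $(\sum h-\iota)_+$, and a neuron in a layer of value $-1$ computes $(\iota-\sum h)_+$. The sum is over any chosen set of neurons in the previous layer, and $\iota\in\{0,1\}$.

**Step 1: Normalizing the competitor.** Define the integers
$$E=\lceil A(m+1)\rceil,\qquad Q=n(\ell+1)E^{\ell+3},\qquad R=\lceil\sqrt{2s/m}\,\rceil\ge2,$$
and put $\rho=1/Q$. Let $J'$ be the least integer with $R^{J'}>Q^2$. Then $\log Q\le C\Gamma$, $J'\le CJ$ and $mR^2\le8s$.

Divide layer $j$ of $g$ by $E^{j+1}$, for $0\le j\le\ell+1$. This gives a recursion
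$$y^0=v^0=x/E,\qquad v^j=A_jy^{j-1}+\alpha_j,\qquad y^j=(v^j)_+,$$
with output $E^{\ell+2}v^{\ell+1}$. Each row of $[A_j,\alpha_j]$ has absolute sum at most one, so $|v^j|\le1$.

Round the entries of $A_j$ and $\alpha_j$ toward zero to multiples of $\rho$. The row bounds are preserved, and each layer adds an error of at most $E/Q$. The output changes by at most $(\ell+1)E^{\ell+3}/Q=1/n$. We keep the same notation for the rounded network and realize it exactly.

**Step 2: Nonnegative linear maps.** Let $M$ have integer entries in $[0,Q^2]$, and let $c$ be its number of rows plus its number of columns. We claim that, for $r\ge0$, the map $r\mapsto\rho Mr$ is computed by $3J'$ layers of value $1$ and one layer of value $\rho$. These layers have no biases, width at most $cR$, and at most $CJ'(cR^2+\|M\|_0)$ nonzero weights.

Write $M$ in base $R$. Horner's rule starts from $o=0$ and applies
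$$(r,o)\mapsto(r,\;Ro+M'r)$$
once for each digit matrix $M'$, beginning with the most significant. Each update takes three layers:

1. Make $R$ copies of each coordinate, using at most $cR$ weights.
2. For each coordinate and each $i\le R$, add $i$ of its copies. This uses at most $cR^2$ weights.
3. Form each new coordinate by adding the required multiples. This uses at most $c+\|M\|_0$ weights.

The last layer outputs $\rho o$. All signals are nonnegative, so the activations have no effect. This proves the claim.

**Step 3: The first three layers.** Layer 1 has value $-1$. It computes $\bar x_i=1-x_i$ for $i\le p$, and $p$ copies of the constant $1$.

Layer 2 has value $1$ and computes $(\bar x,\,1,\,p,\,\sum_i\bar x_i)$.

Layer 3 has no biases and computes $(\bar x,1,\Sigma)$, where $\Sigma=p-\sum_i\bar x_i=\sum_ix_i$. Its matrix has $p+2$ entries equal to $1$, in distinct rows and columns. Its only other nonzero entry is a $-1$, in one of these rows and in a further column.

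**Step 4: Simulating the layers.** We successively compute $(y^j,1-y^j,1)$ for $j=0,\dots,\ell$. For $j=0$,
$$1+v_i^0=\frac{\Sigma+\sum_{h\ne i}\bar x_h}{E}+\Big(1-\frac{p-1}E\Big),\qquad1-v_i^0=\frac{\bar x_i}E+\Big(1-\frac1E\Big).$$
For $j\ge1$, write $A_j=A^+-A^-$ in positive and negative parts, and put $y=y^{j-1}$. Then
$$1\pm v_i^j=\sum_hA_{ih}^\pm y_h+\sum_hA_{ih}^\mp(1-y_h)+\Big(1\pm\alpha_{j,i}-\sum_hA_{ih}^\mp\Big).$$

Regard the constant terms as multiples of the neuron with value $1$. In every case the coefficients are nonnegative multiples of $\rho$, with sum at most $2$. Step 2 therefore computes $(1+v^j,1-v^j,1)$.

A layer of value $1$, with biases on the first block only, turns this into $(y^j,1-v^j,1)$. Next use two layers of value $-1$, each applying $r\mapsto(1-r)_+$ coordinatewise. Together they apply $r\mapsto\min(r,1)$ to nonnegative inputs, so they return $(y^j,1-y^j,1)$.

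For the output, Step 2 computes the pair $E^{\ell+2}(1+v^{\ell+1},1)$. This is allowed because the integer matrix has entries at most $2QE^{\ell+2}\le Q^2$. Copy the pair up to layer $L$ by layers of value $1$. The output weights $(1,-1)$, with no bias, then give $E^{\ell+2}v^{\ell+1}$. This defines $\theta^*$.

**Step 5: Size and path norm.** Step 2 is used $\ell+2$ times. Each use has $c\le3m$, and the values of $c$ sum to at most $Cm$. The matrices have at most $C(s+m+p^2)\le Cs$ nonzero entries in total.

Before the final copying, the depth is $(\ell+2)(3J'+4)\le C\ell J$. The width is at most $3mR\le C\sqrt{sm}$, and $\|\theta^*\|_0\le C(Js+L)$.

Every nonzero parameter has magnitude at least $\rho$, so $S_\rho(\theta^*)=\max\{1,\operatorname{Path}(|\theta^*|)\}$. Consider the largest coordinate $U\ge1$ in the recursion of Lemma 4. After layer 3, $U\le3p$. Each of the next $\ell+1$ blocks replaces $U$ by at most $2U+3\le5U$. Hence
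$$\operatorname{Path}(|\theta^*|)\le12p\,5^{\ell+1}E^{\ell+2}\le e^{C\Gamma}.$$

**Step 6: Placing the network inside $w$.** Every layer other than layer 3 and the output layer has a single value. Set all $K$ means of such a layer to that value. Its pre-trained weights then play no role.

In the two remaining layers, use the means $-1$ and $1$, with proportions $\omega_-$ and $\omega_+$. If $K>2$, duplicate a component and renormalize. The component with mean $1$ has the strictly larger score exactly when
$$w_i>\frac{\sigma^2}2\log\frac{\omega_-}{\omega_+}.$$
For every $\sigma>0$, this threshold can be placed anywhere.

In the output layer, choose two unequal pre-trained weights and put the threshold between them. Permute layer $L$ so that the larger one carries the weight $1$ and the smaller one carries $-1$.

In layer 3, choose a smallest entry among the $p+2$ rows of Condition 2. Put the threshold just above it, and place the weight $-1$ there. Each of these rows has at least $p+3$ entries above the threshold. We can therefore choose one such entry per row, in distinct columns and avoiding the column of the $-1$, since at most $p+2$ columns are excluded at any stage. Permuting layers 2 and 3 places the weights of Step 3 at these entries. Thus $\theta^*$ is reachable. ∎

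## C Proofs of the Remaining Results

### C.1 Proof of Corollary 1

We use the fixed-depth case of Nagler (2026, Theorem 3.1):

> For every $\beta>0$ and dimension $p'$, there are constants $A'$ and $C'$ with the following property. For every integer $\bar N\ge2$, each function in the unit $\beta$-Hölder ball on $[0,1]^{p'}$ is within $C'(\bar N^2\log\bar N)^{-\beta/p'}$ in sup norm of a ReLU network with depth $A'$, width at most $A'\bar N$, and parameters in $[-1,1]$.

Choose $\bar N$ with $\bar N^2\log\bar N\asymp n\psi_n$, so that $\log\bar N\asymp\log n$. Approximate each coordinate of each $g_i$ by this theorem. Clip the intermediate outputs with $y\mapsto y_+-(y-1)_+$, and compose. Each $g_j$ is Hölder continuous with exponent $\min(\beta_j,1)$, so the resulting network $g$ satisfies
$$\|g-f_0\|_\infty\le C\sum_i(n\psi_n)^{-\beta_i^*/p_i}\le C\sqrt{\psi_n}.$$

This competitor has bounded $\ell$ and $A$. Adding idle neurons if needed, we may take $m\asymp\bar N$ and $s=2m^2$. Then $\Gamma\asymp\log n$, $J=O(1)$ and $\sqrt{sm}=O(n^{3/4})$. Hence (4) holds for large $n$ in both (i) and (ii).

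Condition 1 holds with $\delta=1/2$. In (i) this follows from the choice of $\lambda$, and in (ii) from $\eta\le n^{-2L-3}$ and $T=O(n^2)$. In both cases, $\log(L/(\lambda\bar\sigma))=O(\log n)$ and $KLD_n=O(\log^3n)$.

Theorem 1(b) and (c) with $t=n\psi_n$ now give the bound
$$C\Big(\psi_n+\frac{\bar N^2\log n+\log^3n}{n}\Big)\le C\psi_n.$$
This proves (i) and (ii).

For (iii), note that $-T\log(1-\lambda)\le1$. On the event in (i), inequality (5) therefore gives $\mathrm{KL}(\hat q\|\pi)\le C_2n\psi_n$, with $C_2$ uniform over $w$ and over the ball.

For small $\epsilon$, the ball contains $M\ge\exp(c_1\epsilon^{-p/\beta})$ functions $f_j$ whose data laws are more than $2\epsilon$ apart in Hellinger distance. This is the standard $L^2$ packing by disjoint bumps (see Tsybakov, 2009, Section 2.6), since the two distances are equivalent on the ball.

The sets $\mathcal U_j=\{\theta:d(P_\theta,P_{f_j})\le\epsilon\}$ are disjoint, so one of them has $\pi(\mathcal U_j)\le1/M$. Take $f_0=f_j$. Data processing gives
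$$\hat q(\mathcal U_j)\le\frac{\mathrm{KL}(\hat q\|\pi)+\log2}{\log M}.$$
Let $\epsilon=c_2\sqrt{\psi_n}$. Then $\log M\ge c_1c_2^{-p/\beta}n\psi_n$, so the right side is at most $1/2$ for small $c_2$. Hence $\int d^2\,d\hat q\ge\epsilon^2/2$. ∎

### C.2 Proof of Proposition 1

Under any $q\in\mathcal F(w)$, all output parameters have the same slab, with mean $\bar\mu$ say. They are independent of $h_L\ge0$. Hence $\bar f=\int f_\theta\,dq$ is $\bar\mu$ times a nonnegative function, and it does not change sign.

Write $Y^\pm$ for the positive and negative parts of $Y$. By Jensen's inequality,
$$2\sigma_\varepsilon^2\int l_n\,dq\ge\sum_i(Y_i-\bar f(X_i))^2-\sum_i\varepsilon_i^2\ge\min_\pm\sum_i(Y_i^\pm)^2-\sum_i\varepsilon_i^2.$$
Jensen's inequality also gives $\mathbb E(Y^\pm)^2\ge\|f_0^\pm\|_{L^2(P_X)}^2>\sigma_\varepsilon^2$. The claim follows from the law of large numbers and $\mathrm{KL}\ge0$. ∎

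### C.3 Proof of Theorem 2

Define $\pi'$ as in Appendix B.2, but with grid spacing $\underline\sigma/T$ and with standard deviations in $(0,2]$. Then $\log|\mathcal C|\le CGK\log(2BT/\underline\sigma)$. Inequality (7) and the bound $\mathbb E\mathcal Z\le1$ hold for any model.

Given $q\in\mathcal F$, round each mean $\mu$ toward zero to $\mu'$, and each standard deviation $\sigma$ up to $\sigma'$. Then
$$\mathrm{KL}\big(\mathcal N(\mu,\sigma^2)\,\|\,\mathcal N(\mu',\sigma'^2)\big)\le\log\frac{\sigma'}\sigma+\frac{(\mu-\mu')^2}{2\sigma'^2}\le\frac2T.$$
The chain rule, data processing and Lemma 5 give
$$\mathrm{KL}(q\|\pi')\le\log|\mathcal C|+\mathrm{KL}(q_z\|\nu)+2\le\log|\mathcal C|+(1-2\kappa)\operatorname{pen}(q)+3.$$
Applying (7) directly to $\hat q$, we obtain
$$2\kappa n\int d^2\,d\hat q+\kappa\operatorname{pen}(\hat q)\le(1-\kappa)\Omega(\hat q)+\log|\mathcal C|+3+\log\mathcal Z.$$

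Now take expectations. Jensen's inequality gives $\mathbb E\log\mathcal Z\le0$. For each fixed $q\in\mathcal F$,
$$\mathbb E\,\Omega(\hat q)\le n\int\mathrm{KL}(P_0\|P_\theta)\,dq+\mathrm{KL}(q\|\pi)+\Delta.$$
The second bound in Lemma 5 completes the proof. ∎
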